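# Optimal Sample Complexity for Average Reward Markov Decision Processes from Steady-State Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of policy learning in a uniformly ergodic average reward Markov decision process (MDP) when no transition is ever observed. The learner names a stationary policy and receives one state drawn from its stationary distribution. For linear MDPs of dimension $d$ on a general state space, we prove that $\widetilde\Theta\big(d^2(\epsilon^{-2}+t_{\rm mix}\epsilon^{-1})\big)$ such samples are necessary and sufficient to find an $\epsilon$-optimal policy, provided $d\gtrsim\log t_{\rm mix}$. (A tilde hides logarithmic factors.) The mixing time multiplies the optimal rate under a generative model, but here it drops out once $\epsilon\le 1/t_{\rm mix}$. For tabular MDPs, the same rate holds with $d=|S|$ when the number of actions is bounded, and the rate is $\widetilde\Theta(|S|^2|A|\epsilon^{-2})$ for any number of actions when $\epsilon$ is small. As a consequence, the optimal number of *transitions* for linear MDPs is $\widetilde\Theta(d^2t_{\rm mix}\epsilon^{-2})$ when $\epsilon\le1/t_{\rm mix}$. It is attained on a single trajectory by keeping about one state per mixing time.

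## 1 Introduction

This paper gives matching upper and lower bounds for reinforcement learning (RL) with the long run average reward criterion when the data consist only of draws from steady-state distributions.

Wang, Blanchet and Glynn (2024) showed that a uniformly ergodic tabular average reward MDP (AMDP) can be learned from $\widetilde O(|S||A|t_{\rm mix}\epsilon^{-2})$ simulated transitions. This matches the lower bound of Jin and Sidford (2021), and they proposed general state spaces as a next step.

The factor $t_{\rm mix}$ in their theorem has two possible explanations. It may be a cost of *waiting*, since it takes about $t_{\rm mix}$ transitions to produce one fresh draw from the steady state. It may instead be a cost of *credit assignment*, since an action has consequences for $t_{\rm mix}$ steps, so the value functions that guide the learner have range $t_{\rm mix}$.

To separate the two, we remove the waiting and take away the transitions. The learner submits a stationary policy and receives a single state from its stationary distribution. We call this observation a *snapshot*. It is the information available from a cross-section of a population that has settled under a policy, from a measurement that destroys the system, or from the output of a perfect simulation routine (Propp and Wilson, 1996).

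Snapshots make it easy to evaluate one policy. Optimization is another matter: there are exponentially many policies, no snapshot shows what an action did, and most states may be almost invisible until a good policy has been found. Our main result is the following.

**Theorem 0 (Informal).** *For uniformly ergodic linear AMDPs of dimension $d\gtrsim\log t_{\rm mix}$ on a general state space, the number of snapshots needed to learn an $\epsilon$-optimal policy is*
$$\widetilde\Theta\left(\frac{d^2}{\epsilon^2}+\frac{d^2\,t_{\rm mix}}{\epsilon}\right).$$
*For tabular AMDPs and small $\epsilon$, it is $\widetilde\Theta(|S|^2|A|\epsilon^{-2})$.*

Theorems 1–3 give the precise statements. For linear AMDPs and $\epsilon\le1/t_{\rm mix}$, the mixing time is purely a cost of waiting: the snapshot complexity is free of $t_{\rm mix}$, and multiplying it by $t_{\rm mix}$ gives the optimal transition complexity (Theorem 4). At coarser accuracies a cost of order $t_{\rm mix}/\epsilon$ remains, and no algorithm avoids it.

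**Table 1.** Sample complexities for AMDPs. Here $H$ is the span of the optimal bias. The second row counts the steps after which the average regret is below $\epsilon$.

| Class | Data | Sample complexity | Origin |
|---|---|---|---|
| Tabular | Generative model | $\widetilde\Theta(\lvert S\rvert\lvert A\rvert t_{\rm mix}\epsilon^{-2})$ | Jin and Sidford (2021); Wang et al. (2024) |
| Linear | Trajectory | $\widetilde O(d^3H^2\epsilon^{-2})$ | Wei et al. (2021) |
| Linear | Snapshots | $\widetilde\Theta(d^2(\epsilon^{-2}+t_{\rm mix}\epsilon^{-1}))$ | Theorems 1, 3 |
| Tabular, $\lvert A\rvert=O(1)$ | Snapshots | $\widetilde\Theta(\lvert S\rvert^2(\epsilon^{-2}+t_{\rm mix}\epsilon^{-1}))$ | Theorems 1, 3 |
| Tabular, small $\epsilon$ | Snapshots | $\widetilde\Theta(\lvert S\rvert^2\lvert A\rvert\epsilon^{-2})$ | Theorems 2, 3 |
| Linear, $\epsilon\le 1/t_{\rm mix}$ | Trajectory or generative model | $\widetilde\Theta(d^2t_{\rm mix}\epsilon^{-2})$ | Theorem 4 |

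### 1.1 Literature Review

**Sample Complexity of Average Reward RL:** After Wang et al. (2024), Zurek and Chen (2024) replaced $t_{\rm mix}$ by $H$. Zurek and Chen (2026a) then obtained the tabular rate up to a constant for nonadaptive sampling. Tabular learning from one trajectory is studied by Lee et al. (2026) and T. Wang (2026). On general state spaces, Wei et al. (2021) and He et al. (2024) prove regret bounds with linear and more general function approximation. All of these works use observed transitions.

**Low-Rank Structure:** Our first algorithm follows the optimistic elimination scheme of OLIVE (Jiang et al., 2017) and BiLin-UCB (Du et al., 2021). We bound its number of rounds by the elliptical potential argument used in the latter. Weighting observations by their variability appears in Zhou et al. (2021). The last step of our tabular algorithm uses the union bound over arms familiar from finite-armed linear bandits (Lattimore and Szepesvári, 2020).

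**Learning from Steady-State Data:** Kumar et al. (2015) recover a structured Markov chain from its stationary distribution. Wager and Xu (2021) optimize a system by local experiments at equilibrium. The preprint arXiv:2612.18822 studies how independent stationary states help prediction in an uncontrolled chain. We know of no earlier sample complexity bounds for globally optimal control of an AMDP from snapshots.

### 1.2 Algorithm Methodology

Let $f^*(s,a)\ge0$ be the optimality gap of action $a$ in state $s$. Let $\mu_\pi$ be the stationary state-action law of a policy $\pi$, and $\bar\alpha$ the optimal average reward. We start from the classical identity behind gap-based regret decompositions (Burnetas and Katehakis, 1997):
$$\mu_\pi[r+f^*]=\bar\alpha\qquad\text{for every policy }\pi. \tag{1.1}$$
It involves no successor state, so a candidate for $f^*$ can be tested with snapshots.

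The identity also controls its own noise. The range of $f^*$ is $O(t_{\rm mix})$, but $f^*$ is nonnegative and its mean is the suboptimality $\rho$ of $\pi$. So $r+f^*$ has variance $O(1+t_{\rm mix}\rho)$. We test each policy only to an accuracy proportional to its own observed shortfall $\rho\gtrsim\epsilon$, which costs $O(\epsilon^{-2}+t_{\rm mix}\epsilon^{-1})$ per test. We pool the tests from all rounds in one concentration inequality, which gives the factor $d^2$ rather than $d^3$.

Two further observations give the right dependence on $|A|$ in the tabular case. First, uniform ergodicity bounds the gaps for *every* reward function. As a result, when the optimistic search stops, the laws it has sampled nearly span the optimal one. Second, a measure that is close in $\chi^2$ to a stationary law can be rounded to a policy at a loss that is *quadratic* in the distance.

## 2 Markov Decision Processes: Definitions

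Let $S$ be a standard Borel space and $A$ a finite set. The reward $r:S\times A\to[0,1]$ is known, and the transition kernel $\{p_{s,a}\}$ is unknown. All functions are bounded and measurable.

We write $\nu[f]=\int f\,d\nu$, $(Pv)(s,a)=p_{s,a}[v]$ and $|v|_{\rm span}=\sup v-\inf v$. A function on $S$ is also regarded as a function on $S\times A$. Let $\Pi$ be the set of stationary deterministic policies, and let $P_\pi$ be the kernel on $S$ induced by $\pi$.

### 2.1 Average Reward MDPs

**Assumption 1 (Uniform Ergodicity).** There is a known integer $t_{\rm mix}\ge1$ such that every $\pi\in\Pi$ has a stationary distribution $\eta_\pi$ with
$$\sup_s\|P_\pi^{t_{\rm mix}}(s,\cdot)-\eta_\pi\|_1\le\tfrac12.$$

Thus any two rows of $P_\pi^{t_{\rm mix}}$ are within total variation distance $1/2$. Let $\mu_\pi$ be the law of the state-action pair when the state has law $\eta_\pi$. Put $\alpha^\pi=\mu_\pi[r]$ and $\bar\alpha=\sup_{\pi\in\Pi}\alpha^\pi$. A policy is *$\epsilon$-optimal* if $\bar\alpha-\alpha^\pi\le\epsilon$.

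For finite $S$ we also allow randomized stationary policies. They have unique stationary distributions by Lemma 2 in Appendix B.

A *flow* is a finite signed measure $\nu$ on $S\times A$ with $\nu[Pv-v]=0$ for all $v$. Every linear combination of the laws $\mu_\pi$ is a flow.

**Definition 1 (Gap Function).** A function $f$ is a *gap function* of a reward $r'$ if $\min_af(s,a)=0$ for all $s$, and
$$r'+f=g+v-Pv$$
for some constant $g$ and some function $v$ on $S$.

Let $\pi_f(s)$ be the first action minimizing $f(s,\cdot)$. For a gap function, $\mu_\pi[r']=g-\mu_\pi[f]\le g$, with equality at $\pi_f$. So $g$ is the optimal average reward for $r'$. In particular, a gap function $f^*$ of $r$ satisfies
$$\nu[r+f^*]=\bar\alpha\,\nu[1]\qquad\text{for every flow }\nu. \tag{2.1}$$

### 2.2 General State Spaces

An AMDP is *linear of dimension $d$* if a known space $\mathcal L$ of functions on $S\times A$, of dimension at most $d$, contains $r$ and every $Pv$. This is the model of Jin et al. (2020) without its norm conditions. A tabular AMDP is linear with $d=|S||A|$. Our upper bound needs only the following.

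**Assumption 2.** The learner knows numbers $d,B\ge1$ and a class $\mathcal F$ of functions $f:S\times A\to[0,B]$ with $\min_af(s,a)=0$ for all $s$, such that:

1. $\mathcal F$ contains a gap function $f^*$ of $r$.
2. The maps $\pi\mapsto\mu_\pi[f]$ for $f\in\mathcal F$, together with the constant map, span a space of dimension at most $d$.
3. For each $\xi>0$, $\mathcal F$ has a sup-norm $\xi$-net $\mathcal F_\xi\subset\mathcal F$ of size at most $(1+2B/\xi)^d$.

**Proposition 2.1.** *Consider a linear AMDP satisfying Assumption 1, and let*
$$\mathcal F(B)=\{\max_aq(\cdot,a)-q:\ q\in\mathcal L,\ \|q\|_\infty\le B/2\}.$$
*Every $r'\in\mathcal L$ has a gap function in $\mathcal F(3t_{\rm mix}|r'|_{\rm span})$ for which $|v|_{\rm span}\le2t_{\rm mix}|r'|_{\rm span}$. For every $B\ge3t_{\rm mix}$, the class $\mathcal F(B)$ satisfies Assumption 2.*

The proof is in Appendix D.1. Assumption 2 also holds, with no linearity of the dynamics, whenever $f^*\le B$ lies in a known space of dimension $d-1$. This is the analogue of the linear $Q^*/V^*$ model of Du et al. (2021).

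## 3 Optimal Sample Complexities under a Steady-State Sampler

A *steady-state sampler* takes a stationary policy $\pi$ and returns a fresh draw from $\mu_\pi$. Queries may be chosen adaptively. The learner has no other access to the kernel.

### 3.1 A Sample Efficient Algorithm for General State Spaces

Given $\epsilon\in(0,1]$ and $\delta\in(0,1)$, let $K$ be the least positive integer with
$$K>21d\log(1+16KdB^2\epsilon^{-2}).$$
Then $K=O(d\log(2dB/\epsilon))$. Set
$$\xi=\frac{\epsilon}{20\sqrt K},\qquad n=\left\lceil2048\left(\frac1{\epsilon^2}+\frac B\epsilon\right)\log\frac{2\cdot3^K|\mathcal F_\xi|}{\delta}\right\rceil. \tag{3.1}$$

**Algorithm 1: Optimistic Gap Fitting, $\mathrm{OGF}(\mathcal F,\epsilon,\delta)$.** For $k=1,\dots,K$:

1. Choose $(f_k,g_k)$ with the largest $g$ in
$$\mathcal C_k=\Big\{(f,g)\in\mathcal F_\xi\times[0,2]:\ \sum_{j<k}\Big(\frac{\hat\mu_j[r+f]-g}{\rho_j}\Big)^2\le1\Big\},$$
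and set $\pi_k=\pi_{f_k}$.
2. Draw $n$ snapshots under $\pi_k$. Let $\hat\alpha_k$ be their mean reward, and set $\rho_k=g_k-\hat\alpha_k$. If $\rho_k\le\epsilon/2$, **return** $\pi_k$.
3. Draw $n$ new snapshots under $\pi_k$, and let $\hat\mu_k$ be their empirical distribution.

Here and in Algorithm 2, an arbitrary policy is returned if a step cannot be carried out or the loop ends.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 returns an $\epsilon$-optimal deterministic policy with probability at least $1-\delta$. It uses at most*
$$2Kn=\widetilde O\big(d^2(\epsilon^{-2}+B\epsilon^{-1})\big)$$
*snapshots. For a linear AMDP, the choice $\mathcal F=\mathcal F(3t_{\rm mix})$ gives*
$$\widetilde O\left(\frac{d^2}{\epsilon^2}+\frac{d^2t_{\rm mix}}{\epsilon}\right).$$

The proof is in Appendix A.

*Remark.* With $\mathcal F=\mathcal F(3/\epsilon)$, neither the algorithm nor its $\widetilde O(d^2\epsilon^{-2})$ budget involves $t_{\rm mix}$, even logarithmically. The guarantee then holds for every linear AMDP with $t_{\rm mix}\le1/\epsilon$.

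### 3.2 An Optimal Leading Term for Tabular AMDPs

For tabular AMDPs, Theorem 1 is quadratic in $|A|$. The next algorithm makes the leading term linear in $|A|$. Let
$$d=|S||A|,\qquad u=\min\{1,\epsilon\sqrt{|A|}\},\qquad\kappa=\epsilon/t_{\rm mix},\qquad b=u/\kappa.$$

**Algorithm 2: Gap Fitting and Flow Rounding.**

1. Run $\mathrm{OGF}\big(\mathcal F(3t_{\rm mix}(1+2b)),u,\delta/3\big)$. Let $K$ be its round limit and $k$ the round in which it returns. For $j<k$, put $c_j=u/(2\rho_j)<1$.

2. Put $x^2=\kappa\epsilon/(288dKu)$. For each $j<k$, draw $n'=\lceil x^{-2}\log(6dK/\delta)\rceil$ new snapshots under $\pi_j$. Let $\hat\nu_j$ be $c_j$ times their empirical distribution. Write $\hat\nu_w=\sum_jw_j\hat\nu_j$, and for $z\in S\times A$ define
$$\omega(z)=\frac{\epsilon}{uK}\sum_j\hat\nu_j(z)+\frac\kappa d,\qquad\mathcal N=\Big\{e_1+e_2:\ \sum_z\frac{e_1(z)^2}{\omega(z)}\le\kappa,\ \|e_2\|_1\le\kappa\Big\}.$$

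3. Call $\pi\in\Pi$ *admissible* if some vector $w$ and some probability measure $m_\pi$ on $\{(s,\pi(s)):s\in S\}$ satisfy
$$\|w\|_2\le6,\qquad|\hat\nu_w[1]-1|\le\kappa,\qquad m_\pi-\hat\nu_w\in\mathcal N.$$
Fix one such pair $(w(\pi),m_\pi)$ for each admissible $\pi$.

4. For each $j<k$, draw $n''=\lceil18\epsilon^{-2}\log(6|A|^{|S|}/\delta)\rceil$ new snapshots under $\pi_j$. Let $y_j$ be $c_j$ times their mean reward. Let $\tilde\pi$ maximize the score $\sum_jw_j(\pi)y_j$ over admissible policies.

5. Put $m=m_{\tilde\pi}+\omega$. **Return** the randomized policy $\hat\pi(a|s)\propto m(s,a)$.

**Theorem 2.** *Let $S$ be finite and suppose Assumption 1 holds. With probability at least $1-\delta$, Algorithm 2 returns a $444\epsilon$-optimal policy. After rescaling $\epsilon$, an $\epsilon$-optimal policy is therefore learned from*
$$\widetilde O\left(\frac{|S|^2|A|}{\epsilon^2}+\frac{|S|^3|A|^4t_{\rm mix}^2}{\epsilon}\right)$$
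*snapshots.*

The proof is in Appendix B.

### 3.3 Matching Lower Bounds

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $|S|\ge4$, $|A|\ge2$, $t_{\rm mix}\ge45$ and $\epsilon\le1/100$. Suppose an algorithm uses at most $N$ snapshots and, on every tabular AMDP with these parameters, returns an $\epsilon$-optimal policy with probability at least $9/10$. Its queries and output may be randomized stationary policies. Then*
$$N\ge c\,\frac{|S|^2|A|}{\epsilon^2}.$$
*If also $|S|\ge32\log t_{\rm mix}$, then*
$$N\ge c\,\frac{|S|^2|A|\,t_{\rm mix}}{\epsilon\log^3t_{\rm mix}}.$$

The proof is in Appendix C.1.

*Remark.* Taking $|A|=2$ and $|S|=\lfloor d/2\rfloor$ shows that both terms of Theorem 1 are optimal up to logarithms. The same holds for tabular AMDPs with a bounded number of actions. Theorem 2 is optimal for $\epsilon\le(|S||A|^3t_{\rm mix}^2)^{-1}$. These statements make Theorem 0 precise. Some condition relating $|S|$ to $t_{\rm mix}$ is needed in the second bound, since trying every policy costs $\widetilde O(|A|^{|S|}\epsilon^{-2})$ whatever the mixing time.

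### 3.4 The Optimal Number of Transitions on General State Spaces

**Theorem 4.** *Consider linear AMDPs of dimension $d$ satisfying Assumption 1.*

1. *If $\epsilon\le1/t_{\rm mix}$, an $\epsilon$-optimal policy can be learned with probability $1-\delta$ from one trajectory of length $\widetilde O(d^2t_{\rm mix}\epsilon^{-2})$. No resets are needed, and only $\widetilde O(d^2\epsilon^{-2})$ of its states are recorded.*
2. *If $d,t_{\rm mix}\ge3$ and $\epsilon\le1/100$, any algorithm with success probability $9/10$ needs $\Omega(d^2t_{\rm mix}\epsilon^{-2})$ transitions on some such AMDP, even with a generative model.*

The proof is in Appendix C.2.

*Remark.* In the minimax sense, and up to logarithms, one snapshot of a linear AMDP is therefore worth $\min\{t_{\rm mix},1/\epsilon\}$ calls to a generative model.

## 4 Concluding Remarks

Our results have three limitations. First, they concern samples only. Step 1 of Algorithm 1 is a nonconvex search, and Algorithm 2 enumerates policies. We do not know whether the same rates can be reached in polynomial time.

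Second, for tabular AMDPs with many actions we have matched only the $\epsilon^{-2}$ term. We conjecture that $\widetilde\Theta(|S|^2|A|(\epsilon^{-2}+t_{\rm mix}\epsilon^{-1}))$ is correct throughout the range of Theorem 3. Theorem 1 is within a factor $|A|$ of this rate.

Third, the upper bound in Theorem 4 requires $\epsilon\le1/t_{\rm mix}$. By Theorem 3, a method that spends a mixing time on each snapshot and uses nothing else cannot be optimal at much coarser accuracies.

# Appendices

Throughout, $t=t_{\rm mix}$ and $\mu_j=\mu_{\pi_j}$.

## A Statistical Properties of Optimistic Gap Fitting

For a completed round $j$, so that $\rho_j>\epsilon/2$, define
$$D_j(f,g)=\frac{\mu_j[r+f]-g}{\rho_j},\qquad D^k(f,g)=(D_j(f,g))_{j<k}.$$
The sets $\mathcal C_k$ decrease with $k$. Hence every $(f,g)\in\mathcal C_k$ has $g\le g_j$ for all $j\le k$.

**Proposition A.1.** *With probability at least $1-\delta$, the following hold in every round $k$ that Algorithm 1 reaches.*

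*(a) If $\hat\alpha_k$ is computed, then $|\hat\alpha_k-\alpha^{\pi_k}|\le\epsilon/4$.*

*(b) Every $(f,g)\in\mathcal C_k$ has $\|D^k(f,g)\|_2\le2$.*

*(c) Suppose $f\in\mathcal F$ and $g\in[0,2]$ satisfy $\|D^k(f,g)\|_2\le1/3$, and $g\le g_j+\epsilon/2$ for all $j<k$. Then $\mathcal C_k$ is nonempty and $g_k\ge g$.*

**Lemma 1.** *Let $M$ be a $K\times K$ matrix of rank at most $d$, with entries at most $R$ in absolute value. Suppose $|M_{kk}|\ge1/2$ and $\sum_{j<k}M_{jk}^2\le4$ for every $k$. Then $K\le21d\log(1+KdR^2)$.*

These are proved in Appendices D.2 and E.1.

### A.1 Proof of Theorem 1

Work on the event of Proposition A.1. By (2.1), $D^k(f^*,\bar\alpha)=0$. Induction on $k$, using (c), shows that $\mathcal C_k$ is nonempty and $g_k\ge\bar\alpha$ in every round reached. If the algorithm returns in round $k$, then (a) gives
$$\bar\alpha\le g_k\le\alpha^{\pi_k}+3\epsilon/4. \tag{A.1}$$
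So the returned policy is $\epsilon$-optimal.

Suppose instead that all $K$ rounds are completed. Set $M_{jk}=D_j(f_k,g_k)$. By (2.1),
$$M_{jk}=\frac{\mu_j[f_k]-\mu_j[f^*]+\bar\alpha-g_k}{\rho_j}.$$
Assumption 2 shows that $M$ has rank at most $d$. Its entries are at most $2(B+1)/\epsilon\le4B/\epsilon$ in absolute value. Part (b) gives $\sum_{j<k}M_{jk}^2\le4$. Since $\mu_k[f_k]=0$, part (a) gives
$$M_{kk}=\frac{\alpha^{\pi_k}-g_k}{\rho_k}\le-1+\frac{\epsilon}{4\rho_k}\le-\frac12.$$
Lemma 1 now contradicts the choice of $K$.

The sample count follows from (3.1) and the bound on $|\mathcal F_\xi|$. The linear case follows from Proposition 2.1. ∎

## B Flow Rounding and Optimal Sample Complexity for Tabular AMDPs

Let $f^*$ be the gap function of $r$ from Proposition 2.1, so that $0\le f^*\le3t$. Put $\pi^*=\pi_{f^*}$. In the notation of Algorithm 2, define the flows $\nu_j=c_j\mu_j$ and $\nu_w=\sum_jw_j\nu_j$.

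**Lemma 2.** *Let $S$ be finite and let $\pi$ be a randomized stationary policy. If $\|P_\pi h-h\|_\infty\le c$, then $|h|_{\rm span}\le8tc$. Consequently, $P_\pi$ has a unique stationary distribution, and the Poisson equation $h=r_\pi-\alpha^\pi+P_\pi h$ has a solution of span at most $8t$.*

Here $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$. Zurek and Chen (2026b) give a related comparison of randomized and deterministic policies. We include a direct proof in Appendix E.2.

**Proposition B.1 (Spanning).** *On the event of Proposition A.1 for Step 1 of Algorithm 2,*
$$\mu_{\pi^*}=\nu_{w^*}+e^*\quad\text{for some }\|w^*\|_2\le6\text{ and }\|e^*\|_1\le\kappa.$$

**Proposition B.2 (Rounding).** *Let $m>0$ be a measure on $S\times A$. Suppose that $m-e_1-e_2$ is a flow, where $\sum_ze_1(z)^2/m(z)\le\chi^2$ and $\|e_2\|_1\le\chi^2$. Then the policy $\pi(a|s)\propto m(s,a)$ satisfies*
$$(\bar\alpha-\alpha^\pi)\,m[1]\le2m[f^*]+40t\chi^2.$$

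These are proved in Appendices D.3 and D.4.

### B.1 Proof of Theorem 2

Work on the event of Proposition A.1 for Step 1, which has probability at least $1-\delta/3$. On it, for $j<k$,
$$\nu_j[f^*]=c_j(\bar\alpha-\alpha^{\pi_j})\le c_j(\rho_j+u/4)\le u. \tag{B.1}$$

**Accuracy of the empirical flows.** Relative entropy dominates squared Hellinger distance. Chernoff's bound therefore shows that a binomial proportion $\hat p$ from $n'$ trials satisfies
$$\Pr(|\sqrt{\hat p}-\sqrt p|>x)\le2e^{-n'x^2}.$$
So, outside an event of probability $\delta/3$, we have $|\sqrt{\hat\nu_j(z)}-\sqrt{\nu_j(z)}|\le x$ for all $j$ and $z$. This implies
$$(\hat\nu_j(z)-\nu_j(z))^2\le8x^2\hat\nu_j(z)+2x^4,\qquad\hat\nu_j(z)\le2\nu_j(z)+2x^2.$$

Sum the first inequality over $j$. By the choice of $x$, the result is at most $\kappa\omega(z)/(36d)$. Cauchy–Schwarz then gives
$$\sum_z\frac{(\hat\nu_w(z)-\nu_w(z))^2}{\omega(z)}\le\kappa\qquad\text{for all }\|w\|_2\le6. \tag{B.2}$$

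The second inequality and (B.1) give
$$\omega[f^*]\le\frac\epsilon u(2u+6tdx^2)+3t\kappa\le6\epsilon.$$
Consequently, every $e\in\mathcal N$ satisfies
$$|e[f^*]|\le\sqrt{\kappa\,\omega[(f^*)^2]}+3t\kappa\le\sqrt{18}\,\epsilon+3\epsilon\le8\epsilon. \tag{B.3}$$

**Selection.** The identity $\hat\nu_w[1]=\nu_w[1]$ holds exactly. Proposition B.1 and (B.2) therefore show that $\pi^*$ is admissible.

The set $\mathcal N$ is convex and symmetric. For any admissible $\pi$, (B.2) thus gives $m_\pi-\nu_{w(\pi)}\in2\mathcal N$. By (2.1) and (B.3),
$$\big|\nu_{w(\pi)}[r]-(\bar\alpha-m_\pi[f^*])\big|\le\kappa+16\epsilon\le17\epsilon.$$

The weights are fixed before the snapshots of Step 4 are drawn. By Hoeffding's inequality, the score of $\pi$ differs from $\nu_{w(\pi)}[r]$ by more than $\epsilon$ with probability at most $2e^{-n''\epsilon^2/18}$. Outside a further event of probability $\delta/3$, every score is therefore within $18\epsilon$ of $\bar\alpha-m_\pi[f^*]$. Since $m_{\pi^*}[f^*]=0$, it follows that
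$$m_{\tilde\pi}[f^*]\le36\epsilon,\qquad m[f^*]\le42\epsilon.$$

**Rounding.** Let $w^\circ$ have all entries equal to $\epsilon/(uK)$. Then $\|w^\circ\|_2\le1$, so (B.2) gives $\omega-\nu_{w^\circ}\in\mathcal N$. Hence $m$ differs from the flow $\nu_{w(\tilde\pi)}+\nu_{w^\circ}$ by an element of $3\mathcal N$.

Since $m\ge\omega$, Proposition B.2 applies with $\chi^2=9\kappa$. As $m[1]\ge1$, we conclude that
$$\bar\alpha-\alpha^{\hat\pi}\le84\epsilon+360\epsilon=444\epsilon.$$

**Sample count.** Step 1 uses $\widetilde O(d^2u^{-2}+d^2t^2\epsilon^{-1})$ snapshots, and $d^2u^{-2}\le|S|^2|A|\epsilon^{-2}+d^2$. Step 2 uses $\widetilde O(d^3|A|^{1/2}t\epsilon^{-1})$. Step 4 uses $\widetilde O(d|S|\epsilon^{-2})$. The sum is within the stated bound. ∎

## C Lower Bounds and Transition Complexity

### C.1 Proof of Theorem 3

**The instances.** Fix integers $m\ge2$ and $1\le L\le T$, and positive numbers $\theta\le1/2$ and $\lambda\le1/(2T)$. The states are a hub $o$, a goal $G$, and $L$ layers of $m$ *contexts* each. Any remaining states move directly to $o$. The reward is $1$ at $G$ and $0$ elsewhere. Each context $c$ has a special action $a_c$, and these actions are drawn independently and uniformly from $A$.

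- From $o$, the chain moves to a uniform context of layer 1 with probability $\lambda$, and otherwise stays.
- From a context $c$ under action $a$, it advances with probability $\frac12+\theta\mathbf 1\{a=a_c\}$, and otherwise moves to $o$. Advancing means moving to a uniform context of the next layer, or to $G$ from layer $L$.
- From $G$, it moves to $o$ with probability $1/T$, and otherwise stays.

A single layer is a multitask bandit of the kind used by Cohen et al. (2017).

Under any policy and from any state, the chain reaches $o$ within $L+2T\le3T$ steps with probability at least $3/4$. It then stays there until time $3T$ with probability at least $(1-\lambda)^{3T}\ge1/8$. So $P_\pi^{3T}(s,o)\ge3/32$. Since $2(29/32)^{15}<1/2$, Assumption 1 holds whenever $t\ge45T$.

Let $a_l(\pi)$ be the average of $\pi(a_c|c)$ over layer $l$, and let $a(\pi)$ be its average over all contexts. Call $\pi$ *poor* if $a(\pi)<7/8$. Put $p_l=\frac12+\theta a_l(\pi)$. Counting expected visits between successive entrances to $o$ shows that $\eta_\pi$ is proportional to the weights
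$$\frac1\lambda\ \text{ at }o,\qquad\frac1m\prod_{i<l}p_i\ \text{ at each context of layer }l,\qquad T\prod_{i\le L}p_i\ \text{ at }G. \tag{C.1}$$

**An information bound.** Let
$$J=\lfloor m^2|A|/(25\theta^2)\rfloor\ge1.$$
Stop the algorithm as soon as it has seen $J$ snapshots outside $o$. We claim that every policy $\pi'$ computed from this stopped experiment satisfies
$$\mathbb E\,a(\pi')\le7/10. \tag{C.2}$$

Fix a context $c$ in layer $l$, and condition on the other special actions. Let $Q_a$ be the law of the stopped experiment when $a_c=a$. Let $Q_0$ be its law when $c$ has no special action.

Consider one query $\pi$. Making $a$ special multiplies all weights in (C.1) beyond layer $l$ by $1+y$, where $0\le y\le2\theta\pi(a|c)/m$. Let $\beta$ be the stationary mass of those states when $c$ has no special action. The relative entropy between the two snapshot laws is
$$\log(1+\beta y)-\beta\log(1+y)\le\beta y^2/2.$$

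Summed over $a$, this is at most $2\theta^2\beta/m^2$. Moreover, $\beta$ is at most the conditional $Q_0$-probability that the snapshot lies outside $o$. The stopped experiment contains at most $J$ such snapshots. The chain rule therefore gives
$$\sum_a\mathrm{KL}(Q_0\|Q_a)\le2\theta^2J/m^2.$$
By Pinsker's and Jensen's inequalities,
$$\frac1{|A|}\sum_a\mathbb E_{Q_a}\pi'(a|c)\le\frac1{|A|}+\sqrt{\frac{\theta^2J}{m^2|A|}}\le\frac12+\frac15.$$
Averaging over contexts proves (C.2).

**From information to samples.** Suppose that no poor policy is $\epsilon$-optimal, and that every poor policy puts stationary mass at most $\beta_0$ outside $o$. We claim that
$$N>\frac{J}{20\beta_0}. \tag{C.3}$$

Assume otherwise. If the algorithm sees $J$ snapshots outside $o$, let $\pi'$ be chosen uniformly from the $J$ queries that produced them. Otherwise, let $\pi'$ be its output.

Poor queries produce at most $N\beta_0\le J/20$ snapshots outside $o$ in expectation. So the first case yields a poor $\pi'$ with probability at most $1/20$. The second does so with probability at most $1/10$. Hence
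$$\mathbb E\,a(\pi')\ge\frac{17}{20}\cdot\frac78>\frac7{10},$$
which contradicts (C.2).

**The first bound.** Take $L=T=1$, $\lambda=1/2$, $m=|S|-2$ and $\theta=48\epsilon$. Then $\alpha^\pi=p_1/(3+p_1)$, whose derivative in $p_1$ is at least $3/16$. Thus
$$\bar\alpha-\alpha^\pi\ge9\epsilon(1-a(\pi)),$$
and no poor policy is $\epsilon$-optimal. Apply (C.3) with $\beta_0=1$.

**The second bound.** For $t<3150$ it follows from the first. Otherwise, take
$$T=\lfloor t/45\rfloor\ge70,\quad L=\lceil16\log T\rceil\le T,\quad m=\lfloor(|S|-2)/L\rfloor,\quad\theta=\tfrac12,\quad\lambda=4\epsilon/T.$$
The condition on $|S|$ gives $m\ge\max\{2,|S|/(4L)\}$. The policy that always takes the special action shows that $\bar\alpha\ge4\epsilon/(1+8\epsilon)\ge3\epsilon$.

For a poor policy,
$$\prod_lp_l\le\exp\big(-L(1-a(\pi))/2\big)\le1/T.$$
By (C.1), its average reward is at most $\lambda<\epsilon$, so it is not $\epsilon$-optimal. Its mass outside $o$ is at most $\beta_0=\lambda(L+1)$. Now (C.3) gives $N=\Omega(m^2|A|T/(\epsilon L))$, which is the second bound. ∎

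### C.2 Proof of Theorem 4

**Upper bound.** Let $N=\widetilde O(d^2\epsilon^{-2})$ be the budget of Algorithm 1 at failure probability $\delta/2$. To answer a query $\pi$, run $\pi$ for $t\lceil\log_2(2N/\delta)\rceil$ steps from the current state, and record only the last state.

Given the past, this state is within total variation distance $\delta/(2N)$ of $\eta_\pi$. The whole run can therefore be coupled with an exact run, with failure probability at most $\delta/2$.

**Lower bound.** We use the standard hypercube construction (Zhou et al., 2021; Wu et al., 2022). Let $\ell=d-2$, $S=\{0,1\}$, $A=\{\pm1\}^\ell$, $r(s,a)=s$ and $\theta=50\epsilon\le1/2$. For a uniformly random $\sigma\in\{\pm1\}^\ell$, set
$$p_{0,a}(1)=\frac{1+\theta\langle a,\sigma\rangle/\ell}{t},\qquad p_{1,a}(0)=\frac1t.$$
The AMDP is linear, with $\mathcal L$ spanned by $s$, $1-s$ and the functions $a_i(1-s)$. Each $P_\pi$ has second eigenvalue in $[0,1-3/(2t)]$. Since $2e^{-3/2}<1/2$, Assumption 1 holds.

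Let $\bar a$ be the mean action of the output policy at state $0$. Its average reward is $(1+y)/(2+y)$, where $y=\theta\langle\bar a,\sigma\rangle/\ell$. This function has derivative at least $4/25$ on $[-1/2,1/2]$. So $\epsilon$-optimality forces $\langle\bar a,\sigma\rangle/\ell\ge7/8$, and a successful algorithm has
$$\mathbb E\langle\bar a,\sigma\rangle/\ell\ge\frac9{10}\cdot\frac78-\frac1{10}>\frac12.$$

Flipping one coordinate of $\sigma$ changes the law of a transition by relative entropy at most $16\theta^2/(t\ell^2)$. After $N$ transitions, the chain rule and Pinsker's inequality give
$$\mathbb E\,\bar a_i\sigma_i\le\sqrt{8N\theta^2/(t\ell^2)}\qquad\text{for each }i.$$
Hence $N\ge t\ell^2/(32\theta^2)$. ∎

## D Proofs of Key Propositions

### D.1 Proof of Proposition 2.1

For $\gamma<1$, the discounted Bellman operator is a contraction on bounded measurable functions. Let $q_\gamma=r'+\gamma Pv_\gamma$, with $v_\gamma=\max_aq_\gamma$, be its fixed point. Then $q_\gamma\in\mathcal L$, and $v_\gamma=\sum_i\gamma^iP_\pi^ir'_\pi$ for a greedy policy $\pi\in\Pi$.

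The kernel $P_\pi^t$ contracts the span by a factor $1/2$. Therefore
$$|v_\gamma|_{\rm span}\le2t|r'|_{\rm span},\qquad|q_\gamma|_{\rm span}\le3t|r'|_{\rm span}.$$

Let $c_\gamma$ be the midpoint of the range of $q_\gamma$. The space $\mathcal L$ is finite-dimensional and contains $1=P1$, and $(1-\gamma)c_\gamma$ is bounded. So, along some sequence $\gamma\to1$, the functions $q_\gamma-c_\gamma$ converge uniformly to some $q\in\mathcal L$, and $(1-\gamma)c_\gamma\to g$.

With $v=\max_aq$, the limit equation is $q=r'-g+Pv$. Hence $v-q$ is a gap function with the stated bounds.

For any $q\in\mathcal L$, $v=\max_aq$ and $f=v-q$, stationarity gives $\mu_\pi[f]=\mu_\pi[Pv-q]$. Both $Pv-q$ and $1$ belong to $\mathcal L$, which proves the dimension condition.

Finally, the ball of radius $B/2$ in $\mathcal L$ has a $(\xi/2)$-net of size at most $(1+2B/\xi)^d$. The map $q\mapsto f$ is $2$-Lipschitz, so the image of this net is the required $\xi$-net. ∎

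### D.2 Proof of Proposition A.1

By Hoeffding's inequality, (a) fails with probability at most $2Ke^{-n\epsilon^2/8}\le\delta/2$.

**Pooled concentration.** For $f\in\mathcal F_\xi$, define
$$Y_j(f)=\frac{|(\hat\mu_j-\mu_j)[r+f]|}{\rho_j+\mu_j[f]},$$
with $Y_j(f)=0$ if round $j$ is not completed.

Condition on everything before Step 3 of round $j$. The denominator $w=\rho_j+\mu_j[f]\ge\epsilon/2$ is then fixed. Under $\mu_j$, the function $r+f$ takes values in $[0,2B]$ and has second moment at most $2+2Bw$. For $0\le y\le1$, Bernstein's inequality gives
$$\Pr(Y_j(f)\ge y)\le2\exp\Big(-\frac{ny^2w^2}{4+6Bw}\Big)\le2e^{-\beta y^2},\qquad\beta=\frac{n}{16(\epsilon^{-2}+B\epsilon^{-1})}.$$

Integrating the tail shows that $\exp(\beta\min\{Y_j(f),1\}^2/2)$ has conditional expectation at most $3$. By the tower property and Markov's inequality,
$$\Pr\Big(\sum_{j\le K}\min\{Y_j(f),1\}^2>\frac1{64}\Big)\le3^Ke^{-\beta/128}\le\frac{\delta}{2|\mathcal F_\xi|}.$$
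When this sum is at most $1/64$, no truncation is active. Thus, with probability at least $1-\delta$, (a) holds and
$$\sum_jY_j(f)^2\le1/64\qquad\text{for every }f\in\mathcal F_\xi. \tag{D.1}$$

**Removing the unknown denominators.** Let $f\in\mathcal F_\xi$, and suppose $g\le g_j+\epsilon/2$ for all $j<k$. By (a),
$$\mu_j[f]=\rho_jD_j(f,g)+g-\alpha^{\pi_j}\le\rho_j|D_j(f,g)|+\rho_j+3\epsilon/4.$$
So $\rho_j+\mu_j[f]\le\rho_j(4+\|D^k(f,g)\|_2)$.

Let $\widehat D^k$ be defined as $D^k$ with $\hat\mu_j$ in place of $\mu_j$. Then (D.1) gives
$$\|\widehat D^k(f,g)-D^k(f,g)\|_2\le\tfrac18\big(4+\|D^k(f,g)\|_2\big). \tag{D.2}$$

If $(f,g)\in\mathcal C_k$, then (D.2) applies and $\|\widehat D^k(f,g)\|_2\le1$. This gives $\|D^k(f,g)\|_2\le12/7$, proving (b).

For (c), choose $f'\in\mathcal F_\xi$ within $\xi$ of $f$. Then
$$\|D^k(f',g)\|_2\le\frac13+\frac{2\xi\sqrt K}{\epsilon}=\frac13+\frac1{10}<\frac49.$$
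By (D.2), $\|\widehat D^k(f',g)\|_2\le1$. So $(f',g)\in\mathcal C_k$ and $g_k\ge g$. ∎

### D.3 Proof of Proposition B.1

Recall that Algorithm 1 is run here with accuracy $u$. Let $\phi:S\times A\to\mathbb R$ satisfy
$$\|\phi\|_\infty\le b,\qquad\|(\nu_j[\phi])_{j<k}\|_2\le u/6.$$
We claim that $\mu_{\pi^*}[\phi]\le u$.

Suppose not. The optimal average reward of $r+\tau\phi$ is continuous in $\tau$. It equals $\bar\alpha$ at $\tau=0$ and exceeds $\bar\alpha+u$ at $\tau=1$. By (A.1), the number $g=g_k+u/4$ lies in $(\bar\alpha,\bar\alpha+u]\subset[0,2]$. So $g$ is the optimal average reward for some $\tau\in(0,1)$.

The reward $r+\tau\phi$ has span at most $1+2b$. By Proposition 2.1, it has a gap function $f$ in the class used in Step 1. For each $j<k$ we have $\mu_j[r+\tau\phi+f]=g$, and hence
$$D_j(f,g)=-\tau\mu_j[\phi]/\rho_j=-2\tau\nu_j[\phi]/u.$$
Thus $\|D^k(f,g)\|_2\le1/3$. Also, $g\le g_j+u/2$ for all $j<k$. Proposition A.1(c) gives $g_k\ge g$, a contradiction.

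By homogeneity and $u/b=\kappa$, every $\phi$ now satisfies
$$\mu_{\pi^*}[\phi]\le6\|(\nu_j[\phi])_j\|_2+\kappa\|\phi\|_\infty.$$
The right side is the support function of the compact convex set
$$\{\nu_w+e:\ \|w\|_2\le6,\ \|e\|_1\le\kappa\}.$$
This set therefore contains $\mu_{\pi^*}$. ∎

### D.4 Proof of Proposition B.2

Write $f^*=\bar\alpha-r+v-Pv$ with $|v|_{\rm span}\le2t$. Let $h$ solve the Poisson equation for $\pi$, as in Lemma 2. Put
$$\rho=\bar\alpha-\alpha^\pi\ge0,\qquad U=v-h-\min(v-h),\qquad\Gamma=10t.$$
Then $0\le U\le\Gamma$, and for each $s$,
$$\sum_a\pi(a|s)\,(f^*-\rho+PU-U)(s,a)=0.$$
Since $\pi(a|s)\propto m(s,a)$, it follows that
$$m[\psi\,(f^*-\rho+PU-U)]=0\qquad\text{for every }\psi:S\to\mathbb R. \tag{D.3}$$

Define
$$W(s,a)=\sum_{s'}p_{s,a}(s')(U(s')-U(s))^2,\qquad E=\chi\sqrt{m[W]}+\Gamma\chi^2.$$
The functions $PU-U$ and $(P(U^2)-U^2)/(2\Gamma)$ are bounded in absolute value by $\sqrt W\le\Gamma$, and every flow integrates them to zero. Applying Cauchy–Schwarz to $e_1$ and the $\ell_1$ bound to $e_2$ gives
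$$|m[PU-U]|\le E,\qquad|m[P(U^2)-U^2]|\le2\Gamma E.$$

Now $W=P(U^2)-U^2-2U(PU-U)$. Using (D.3) with $\psi=U$, we get
$$m[W]\le2\Gamma E+2m[U(f^*-\rho)]\le2\Gamma(E+m[f^*]).$$
Therefore
$$E\le\frac{m[W]}{4\Gamma}+2\Gamma\chi^2\le\frac{E+m[f^*]}2+2\Gamma\chi^2,$$
so $E\le m[f^*]+4\Gamma\chi^2$. Finally, (D.3) with $\psi=1$ gives
$$\rho\,m[1]\le m[f^*]+E\le2m[f^*]+40t\chi^2.\qquad∎$$

## E Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

Let $d'$ be the rank of $M$, and choose $d'$ rows spanning the largest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. So $M_{jk}=x_j^\top y_k$ for vectors in $\mathbb R^{d'}$ with $\|x_j\|_\infty\le1$ and $\|y_k\|_\infty\le R$.

Let $\Lambda_k=(dR^2)^{-1}I+\sum_{j<k}x_jx_j^\top$. Then $y_k^\top\Lambda_ky_k\le5$. By Cauchy–Schwarz,
$$x_k^\top\Lambda_k^{-1}x_k\ge M_{kk}^2/5\ge1/20.$$
The matrix determinant lemma and the AM–GM inequality give
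$$(21/20)^K\le\frac{\det\Lambda_{K+1}}{\det\Lambda_1}\le(1+KdR^2)^{d'}.$$
Take logarithms and use $\log(21/20)\ge1/21$. ∎

### E.2 Proof of Lemma 2

We may assume $h$ is not constant. Shift it so that $\max h=-\min h=\Delta>0$.

Where $h(s)\ge0$, choose an action with $p_{s,a}[h]\ge h(s)-c$. Where $h(s)<0$, choose one with $p_{s,a}[h]\le h(s)+c$. Such actions exist because $P_\pi h(s)$ is an average over actions. The resulting deterministic policy $\pi'$ satisfies
$$P_{\pi'}h_+\ge h_+-c,\qquad P_{\pi'}h_-\ge h_--c,$$
where $h_+$ and $h_-$ are the positive and negative parts of $h$.

Iterate these inequalities $t$ times. Started at a maximizer of $h$, the chain is in $\{h>0\}$ at time $t$ with probability at least $1-tc/\Delta$. Started at a minimizer, it is there with probability at most $tc/\Delta$. Assumption 1 gives $1-2tc/\Delta\le1/2$. Hence $|h|_{\rm span}=2\Delta\le8tc$.

Taking $c=0$ shows that the null space of $I-P_\pi$ consists of the constants. So the stationary distribution is unique and the Poisson equation is solvable. Its solution satisfies the hypothesis with $c=1$. ∎
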